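# Is Any Timing Curve Easy? Telling Drift from Speed Takes log²(1/Maturity) Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A young cohort with unexpectedly many events may have a higher event rate, or it may only be faster. The ages of its events can decide between the two, at a cost that depends on the timing curve. Yin et al. (2026) found that at maturity $m$ an unknown speed inflates the variance by a factor of order $m^{-2}$ for Weibull timing and $4\log^2(1/m)$ for log-normal timing. We ask how cheap the best timing curve is. We consider all curves with nonincreasing elasticity and no initial period in which events are impossible. For each of them, resolving a factor $R$ in the rate takes at least order $\log^2(1/m)$ events at arbitrarily small maturities, and we determine the smallest possible constant for every $R$ and every error level. Fréchet timing attains it exactly when $R\ge R_*\approx4.92$. Below that threshold the optimum is attained by a curve whose elasticity is a staircase, with one step each time maturity falls by the factor $R_*$. Fréchet timing is optimal for every $R$ among curves with a log-concave density of log age. The staircase also shows that asymptotic variance can mislead: its inflation factor tends to one while the number of events it needs diverges.

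## 1 Introduction

Suppose that last year's loans have produced twice as many defaults as older loans had at the same age. Their seven-year default rate may have doubled. It may also be unchanged, with defaults arriving earlier. Both explanations predict the same count, so only the ages at which the defaults occurred can separate them.

Yin et al. (2026) study this problem for cohorts that run through one timing curve at different speeds. They measure its difficulty by the *speed inflation factor*, the ratio of the asymptotic variances of the estimated log rate with unknown and with known speed. When 5% of the horizon's events have been seen, the factor is 2179 in their Weibull example and 23.3 in their log-normal one. So large a gap suggests that some other curve might keep the cost bounded, however young the cohort is. We show that, under natural conditions, none does, and we find the curves that come closest.

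Earlier work fixes a family of curves or a type of onset. Blumenthal and Marcus (1975) and Sanathanan (1977) estimate the size of a truncated sample in parametric models. Meeker (1987) quantifies the loss of precision when few defective units have failed, Rubio et al. (2023) diagnose nearly redundant hazard models, and Silva-Resende et al. (2026) give parametric criteria for sufficient follow-up. Gajek (1988) proves that a truncated scale model has trivial minimax risk when the density varies regularly at the observed end, which covers power-law onsets. We know of no lower bound that also covers all flatter onsets, and of no work that optimises over the curve.

**Contributions.**

- **Fréchet timing needs order $\log^2(1/m)$ events** (Section 3). Its inflation factor is exactly $1+\log^2(1/m)$, asymptotically a quarter of the log-normal value.
- **No timing curve improves on this order** (Section 4). The lower bound has an explicit constant and needs no smoothness. With a fixed number of events, no curve resolves a finer power of the maturity than Fréchet timing does.
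- **The constant is sharp, and the best curve changes at $R\approx4.92$** (Section 5). Below that value a staircase strictly beats Fréchet timing.
- **The inflation factor can hide the cost** (Section 6). It obeys the same law for regular curves, but tends to one for the staircase.

All proofs are in Appendix A.

## 2 Setup

We use the mixture-cure form of the level-and-speed model. A unit in a cohort with level $\theta$ and speed $s$ has the event by age $a$ with probability $\theta F(sa)$. The timing curve $F$ is a known continuous distribution function with $F(0)=0$, density $f$ and *elasticity* $\epsilon(u)=uf(u)/F(u)$.

**Assumption 1.** $F(u)>0$ for every $u>0$ (*no dead time*), and $\log F$ is concave in $\log u$ (*nonincreasing elasticity*).

Let $\mathcal F$ be the class of these curves. Let $\mathcal F_{\rm lc}$ be the subclass in which log event age has a log-concave density. It contains the Weibull, gamma, log-normal, log-logistic and Fréchet curves. Section 7 shows that neither half of the assumption can be dropped.

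Fix a horizon $H\in(0,\infty]$. A cohort of $n$ units observed to age $A<H$ has horizon rate $p=\theta F(sH)$, maturity
$$m_A(s)=F(sA)/F(sH),$$
and $D=np\,m_A(s)$ expected events so far. Given that $k$ events have occurred, their ages are independent with density
$$g_s(a)=sf(sa)/F(sA),\qquad 0<a<A .$$
The count estimates $D$. Learning $p$ therefore comes down to learning $m_A(s)$ from these ages.

**Drift or speed-up?** Let $m=m_A(1)$ be the maturity at the reference speed, and suppose that $D/(nm)$ is $R>1$ times the rate of the older cohorts. The two explanations are
$$\text{drift: } m_A(s)\le m,\qquad\qquad \text{speed-up: } m_A(s)\ge Rm. \tag{1}$$
Under the first, the rate has risen by a factor of at least $R$. Under the second it has not risen at all.

Fix $\alpha\in(0,1/2)$. We say that $k$ events *separate* two sets of speeds if some possibly randomised test based on $k$ draws from $g_s$ errs with probability at most $\alpha$ at every speed in either set. For $m<1/R$, let $K_F(m,R)$ be the least $k$ that separates the sets in (1), or $\infty$ if there is none. The value of $m$ determines $A$. We write
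$$\ell=\log(1/m),\qquad w=\log R,\qquad z=\Phi^{-1}(1-\alpha),$$
where $\Phi$ is the standard normal distribution function.

Lower bounds on $K_F$ apply to estimation too. If an estimator of maturity errs by a factor below $\sqrt R$ with probability at least $1-\alpha$ at every speed, comparing it with $\sqrt R\,m$ gives a test. With a known speed, by contrast, the number of events needed to resolve a factor $R$ in $p$ stays bounded as $m\to0$.

## 3 Fréchet timing needs order log²(1/m) events

We begin with a curve for which the problem can be solved exactly. At the reference speed, the inflation factor of Yin et al. (2026) is
$$I_F(m)=1+\{\epsilon(A)-\epsilon(H)\}^2/V.$$
Here $V$ is the variance under $g_1$ of $\eta(a)=1+d\log f(a)/d\log a$, and $\epsilon(\infty)=0$. Let $\rho_k>1$ be the ratio of the $(1-\alpha)$-quantile to the $\alpha$-quantile of a gamma distribution with shape $k$.

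**Proposition 1 (Fréchet timing).** Let $F(u)=\exp(-u^{-\gamma})$ with $\gamma>0$. For every horizon:

1. For $m<m'<1$, $k$ events separate $\{m_A(s)\le m\}$ from $\{m_A(s)\ge m'\}$ if and only if $\log m/\log m'\ge\rho_k$.
2. $K_F(m,R)\sim4z^2\ell^2/w^2$ as $m\to0$.
3. $I_F(m)=1+\ell^2$ for every $m\in(0,1)$.

*In words:* $k$ events reveal the logarithm of the maturity with relative error about $k^{-1/2}$. To know the maturity itself within a fixed factor, $k$ must be of order $\ell^2$. At $m=0.05$ the inflation factor is about 10.

## 4 No timing curve improves on this order

Can another curve do much better? The answer involves its *onset index*
$$\beta=\liminf_{u\to0}\frac{\log\epsilon(u)}{\log\log\{1/F(u)\}}\ \ge 0,$$
which is $0$ for Weibull, $1/2$ for log-normal and $1$ for Fréchet timing. It also involves the function
$$\Psi(w)=\max_{L\ge w}\ L^2\,\frac{e^w-1}{e^L-1}=\begin{cases}c_*(e^w-1),&0<w\le w_*,\\ w^2,&w\ge w_*.\end{cases}\tag{2}$$
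Here $w_*\approx1.5936$ is the positive root of $L=2(1-e^{-L})$, and $c_*=w_*^2/(e^{w_*}-1)\approx0.6476$. The closed form holds because the derivative of $L^2/(e^L-1)$ has the sign of $2(1-e^{-L})-L$. We put $R_*=e^{w_*}\approx4.92$.

**Theorem 2 (A lower bound for every curve).** Let $F\in\mathcal F$ and $R>1$, and read $1/0$ as $\infty$.

1. The onset index satisfies $\beta\le1$, and
$$\limsup_{m\to0}\frac{K_F(m,R)}{\log^2(1/m)}\ \ge\ \frac{4z^2}{\beta^2\,\Psi(w)}\ \ge\ \frac{4z^2}{\Psi(w)}.$$
2. If $F\in\mathcal F_{\rm lc}$, the same bounds hold with $w^2$ in place of $\Psi(w)$.
3. For every $\varepsilon\in(0,1)$ there are $c>0$ and a sequence of intervals of values of $\ell$, with lengths and left endpoints tending to infinity, such that $K_F(m,R)\ge c\ell^2$ on at least a fraction $1-\varepsilon$ of each interval.

*In words:* a young cohort's event ages mainly reveal the elasticity at its current position on the curve. This locates the cohort well only if the elasticity changes quickly with maturity. But an elasticity that keeps growing like a power of $\ell$ above one drives $F$ to zero at a positive age. A curve without dead time must therefore have long stretches on which the elasticity hardly moves, and most maturities in those stretches are hard.

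The constant depends on how a curve spends its small allowance of growth. It can spread the growth evenly, or concentrate it in jumps that serve as landmarks. The next inequality bounds what any such allocation can achieve. For a function $\phi$ on $[0,\infty)$, put
$$Q_\phi(y)=\int_0^\infty\phi(y+v)^2e^{-v}\,dv .$$

**Lemma 3 (Increments of a monotone function).** Let $B,M,\omega>0$, let $\kappa:[0,\infty)\to[0,B]$ be nondecreasing, and let $\Delta(y)=\kappa(y+\omega)-\kappa(y)$.

1. $\min_{[0,M]}Q_\Delta\le\Psi(\omega)(B/M)^2$.
2. Suppose also that $\kappa$ is locally absolutely continuous and that $\kappa-(\log2)\kappa'$ is finite and nondecreasing on $[0,\infty)$. Then $\min_{[0,M]}Q_{\kappa'}\le(B/M)^2$ and $\min_{[0,M]}Q_\Delta\le\omega^2(B/M)^2$.

In the application, $\kappa$ is the log elasticity. To first order, $Q_\Delta$ is the variance of one event's log-likelihood ratio between two cohorts whose maturities differ by the factor $e^\omega$.

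Theorem 2 lets the number of events grow. When that number is fixed, the question becomes which *powers* of the maturity can be told apart.

**Theorem 4 (A fixed number of events).** Let $F\in\mathcal F$, $k\ge1$ and $\rho>1$. If $\rho^\beta<\rho_k$, and in particular if $\rho<\rho_k$, there are arbitrarily small $m$ at which $k$ events do not separate $\{m_A(s)\le m\}$ from $\{m_A(s)\ge m^{1/\rho}\}$.

Fréchet timing achieves $\rho=\rho_k$ at every maturity, so it is optimal for each $k$. For example, $\rho_{100}\approx1.39$ at $\alpha=0.05$. No curve in $\mathcal F$ lets 100 events tell maturity $m$ from maturity $m^{3/4}$ for all small $m$.

## 5 Below a factor of 4.92, a staircase beats Fréchet timing

For $R\ge R_*$, Proposition 1 matches Theorem 2. For smaller $R$ there is a gap, because $\Psi(w)>w^2$. We close it with a better curve.

Given a step length $L>0$, define
$$S\bigl(L(j+r)\bigr)=L\bigl(j+r^{\,1+j^3}\bigr),\qquad j=0,1,2,\dots,\quad 0\le r\le1 .$$
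This function is locally Lipschitz and strictly increasing. It equals $t$ on $[0,L]$ and satisfies $t-L\le S(t)\le t$. For large $t$ it resembles the staircase $L\lfloor t/L\rfloor$. Let $\tau$ solve $\tau'=S(\tau)$ with $\tau(0)=L$, and set
$$F_L(u)=\exp\{-\tau(-\log u)\}.$$
Since $0<S(t)\le t$ for $t>0$, the solution exists on all of $\mathbb R$ and increases from $0$ to $\infty$. Hence $F_L\in\mathcal F$. Its density is continuous, and its elasticity $S(\log\{1/F_L(u)\})$ is strictly decreasing, as the identification theorem of Yin et al. requires.

**Theorem 5 (The best timing curves).** If $w\le L$, then
$$\limsup_{m\to0}\frac{K_{F_L}(m,R)}{\log^2(1/m)}\le\frac{4z^2(e^L-1)}{L^2(e^w-1)}. \tag{3}$$
Consequently, for every $R>1$, $\alpha\in(0,1/2)$ and $H\in(0,\infty]$,
$$\min_{F\in\mathcal F}\ \limsup_{m\to0}\frac{K_F(m,R)}{\log^2(1/m)}=\begin{cases}\dfrac{4z^2}{c_*(R-1)},&R\le R_*,\\[2ex]\dfrac{4z^2}{\log^2R},&R\ge R_*.\end{cases}$$
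The single curve $F_{w_*}$ attains the minimum for all $R\le R_*$. Fréchet timing attains it if and only if $R\ge R_*$. Over $\mathcal F_{\rm lc}$, the minimum is $4z^2/\log^2R$ for every $R$, and Fréchet timing attains it.

*In words:* shifting a smooth curve by a small amount $w$ gives a signal of order $w^2$, whereas shifting a jump gives one of order $w$. Taller jumps are easier to see, but they must be further apart, and then the nearest one may lie at ages with few events. The step length $w_*$ balances these effects.

At $\alpha=0.05$, the constant for detecting a doubling is 22.5 under Fréchet timing and 16.7 under the staircase. For a rise of 10%, the staircase's constant is about seven times smaller.

*Relation to earlier work.* The numbers 1.5936 and 0.6476 are classical. They are the best single inspection time for an exponential lifetime, in units of its mean, and the efficiency of that design (Kulldorff, 1961). The same scalar maximisation appears in (2). What Lemma 3 adds is that no monotone profile, periodic or not, beats the best regular staircase.

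An error of order $\log(\text{extrapolation ratio})/\sqrt k$ is familiar from extreme-quantile estimation (Weissman, 1978; de Haan and Ferreira, 2006). There the tail index is unknown and one extrapolates outwards. Here the curve is known, the position on it is not, and the bound holds even for the most favourable curve. Proposition 1 is a direct calculation. The contribution is the lower bounds, their sharpness and the transition at $R_*$.

## 6 The inflation factor can hide the cost

Does the same law hold for asymptotic variance? It does for regular curves, but not in general.

**Theorem 6 (The inflation factor).**

1. Let $F\in\mathcal F_{\rm lc}$ have strictly decreasing elasticity, with $\epsilon(u)\le[\log\{1/F(u)\}]^C$ for some $C$ and all small $u$. Then
$$\limsup_{m\to0}\frac{I_F(m)}{\log^2(1/m)}\ge\frac1{\beta^2}\ge1 .$$
2. For every $L>0$, $I_{F_L}(m)=1+O(1/\ell)$ as $m\to0$.

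The first inequality in part 1 is an equality for Fréchet timing. By the result of Yin et al., it is also one for log-normal timing, whose constant 4 is thus $1/\beta^2$.

*In words:* judged by asymptotic variance, the staircase reveals a young cohort's speed for free. Theorem 2 shows that it does not. Steep steps carry large Fisher information about very small changes of speed, but each step changes the density by a relative amount of order $1/\ell$. It takes order $\ell^2$ events to see a step at all.

## 7 Discussion

The difficulty that Yin et al. found for particular onsets is present for every curve in $\mathcal F$. A favourable curve reduces it from a power of $1/m$ to $\log^2(1/m)$ and no further.

**Both assumptions are needed.** Take $H=\infty$, and call $\log(A/a)$ the *gap* of an event at age $a$.

The curve $F(u)=\log u$ on $[1,e]$ has decreasing elasticity and a dead time. Under drift no gap exceeds $m$. Under speed-up each gap does so with probability at least $1-1/R$. So $\lceil\log(1/\alpha)/\log R\rceil$ events suffice at every maturity.

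The curve $F(u)=1/\{1+\log(1/u)\}$ on $(0,1]$ has no dead time, but its elasticity increases. The difference of two gaps is distributed as $W/m_A(s)$, where $W$ has a fixed, everywhere positive density. Counting the differences that exceed $1/m$ therefore separates (1) with a bounded number of events.

**Limitations.** The optimal constants concern the upper limit as $m\to0$. They do not rank curves at a given moderate maturity, and they allow a curve to be easy at selected maturities. The upper bounds use a known curve, and the staircase is an extremal construction that we do not propose as a model for data. The lower bounds remain valid when the curve is estimated from independent older cohorts. They do not apply when covariates, competing exits or restrictions on how speeds vary supply further information about $s$.

## Appendix A: Proofs

### A.1 Proposition 1

Under $g_s$, the probability of an age at most $a$ is $\exp\{-s^{-\gamma}(a^{-\gamma}-A^{-\gamma})\}$. Hence $(a^{-\gamma}-A^{-\gamma})/(A^{-\gamma}-H^{-\gamma})$ is exponential with rate
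$$s^{-\gamma}(A^{-\gamma}-H^{-\gamma})=\log\{1/m_A(s)\}.$$
By the monotone likelihood ratio, optimal tests compare the sum of these $k$ variables with a threshold $c$. Write $q_\alpha$ and $q_{1-\alpha}$ for the quantiles of the standard gamma distribution with shape $k$. Both errors are at most $\alpha$ exactly when $c\log(1/m)\ge q_{1-\alpha}$ and $c\log(1/m')\le q_\alpha$. This gives part 1.

Part 2 follows from $\log\rho_k\sim2z/\sqrt k$ and $\log\{\ell/(\ell-w)\}\sim w/\ell$. For part 3, $\epsilon(A)-\epsilon(H)=\gamma\ell$, and $\eta(a)=\gamma(a^{-\gamma}-1)$ has variance $\gamma^2$. ∎

### A.2 Lemma 3

*Averaging.* Let $W$ be positive and nondecreasing on $[0,\infty)$ and constant on $[M,\infty)$. Put $Z_W=\int_0^\infty We^{-y}dy$, and let $\pi$ have density $We^{-y}/Z_W$. Every nonempty set $\{W>c\}$ is a half-line starting in $[0,M]$. So $\pi$ is a mixture of standard exponential laws shifted by points of $[0,M]$, and
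$$\min_{[0,M]}Q_\phi\le\mathbb E_\pi\phi^2. \tag{4}$$
Each $\phi$ below is bounded, so $Q_\phi$ is continuous and the minimum exists. Put $\sigma=M/B$.

*Part 1.* Let $G=e^{\sigma\kappa}\in[1,e^M]$, $W(y)=G(y\wedge M)$ and $Z=\int_0^\infty Ge^{-y}dy$. Then $W\le G$. Also $Z\le Z_W+1$, because $\int_M^\infty Ge^{-y}dy\le1$. Therefore
$$\begin{aligned}\int_0^\infty(e^{\sigma\Delta}-1)We^{-y}dy&\le\int_0^\infty\{G(y+\omega)-G(y)\}e^{-y}dy\\&=(e^\omega-1)Z-e^\omega\int_0^\omega Ge^{-y}dy\\&\le(e^\omega-1)(Z-1)\le(e^\omega-1)Z_W .\end{aligned}$$
Thus $\mathbb E_\pi e^{\sigma\Delta}\le e^\omega$.

Set $\Psi(0)=0$. By (2), the function $r\mapsto\Psi(\log r)$ is increasing on $[1,\infty)$ and at least $\log^2r$. It is linear up to $R_*$. Beyond $R_*$ it equals $\log^2r$, which is concave there because $R_*>e$. The slopes agree at $R_*$, since $c_*=2w_*e^{-w_*}$. The function is therefore concave, and Jensen's inequality gives
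$$\sigma^2\mathbb E_\pi\Delta^2\le\mathbb E_\pi\Psi(\sigma\Delta)\le\Psi\bigl(\log\mathbb E_\pi e^{\sigma\Delta}\bigr)\le\Psi(\omega).$$
Now apply (4).

*Part 2.* Let $\phi$ be $\kappa'$ or $\Delta/\omega$. In both cases $\phi\ge0$, $\int_0^\infty\phi\le B$, and $\int_0^y\phi-(\log2)\phi(y)$ is nondecreasing. For $\Delta/\omega$ this follows by averaging the same statements for $\kappa'(\cdot+r)$ over $r\in[0,\omega]$.

Put $\zeta=\sigma\phi$ and $G(y)=\exp\int_0^y\zeta\in[1,e^M]$. Then $G2^{-\zeta}$ is nondecreasing. Let $W(y)$ be its value at $y\wedge M$. We have $1+\zeta\ge2^\zeta$ for $0\le\zeta\le1$ and the reverse for $\zeta\ge1$, so
$$(\zeta^2-1)2^{-\zeta}\le\zeta-1 .$$
Also $(\zeta-1)Ge^{-y}$ is the derivative of $Ge^{-y}$, so its integral is $-1$. Hence
$$\int_0^\infty\zeta^2We^{-y}dy\le\int_0^\infty\zeta^2\,2^{-\zeta}Ge^{-y}dy\le\int_0^\infty2^{-\zeta}Ge^{-y}dy-1\le Z_W .$$
Thus $\mathbb E_\pi\phi^2\le\sigma^{-2}$, and (4) completes the proof. ∎

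### A.3 Gaps, flat stretches and nearby hazards

For $F\in\mathcal F$, put $\tau(x)=-\log F(e^{-x})$. This function is finite, convex and nondecreasing, with limits $0$ and $\infty$. Its right derivative $h$ is a version of $\epsilon(e^{-x})$. It is nondecreasing, and positive wherever $\tau>0$. In this notation $\beta=\liminf_{x\to\infty}\log h(x)/\log\tau(x)$.

Call $x=-\log(sA)$ the cohort's *position*. A gap $Y=\log(A/a)$ satisfies
$$\mathbb P(Y>v)=\exp\{-\tau(x+v)+\tau(x)\},$$
so its hazard is $v\mapsto h(x+v)$. The first lemma is a growth lemma of the classical Borel type.

**Lemma 7 (Flat stretches).** We have $\beta\le1$. For every $b>\beta$ and $\delta>0$, there are arbitrarily large $T$ with
$$h\bigl(\tau^{-1}((1+\delta)T)\bigr)\le(1+\delta)^b\,h\bigl(\tau^{-1}(T)\bigr).$$

*Proof.* If $\beta>1$, then $\tau'\ge\tau^c$ eventually, for some $c>1$. The positive function $\tau^{1-c}$ then has derivative at most $1-c<0$ on a half-line, which is impossible.

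If the displayed inequality failed for all large $T$, iteration and monotonicity would give $h\ge c'\tau^b$ eventually, for some $c'>0$. This would force $\beta\ge b$. ∎

Next let $Y$ be a lifetime with hazard $\lambda$, and for $\phi\ge0$ put $J\phi=\int_0^Y\phi\lambda$. Fubini's theorem gives $\mathbb E(J\phi)^i=i\,\mathbb E\{(J\phi)^{i-1}\phi(Y)\}$ for $i=1,2,3$. With Hölder's inequality this yields
$$\mathbb EJ\phi=\mathbb E\phi(Y),\qquad\|J\phi\|_i\le i\|\phi(Y)\|_i,\qquad\mathbb E\{\phi(Y)-J\phi\}^2=\mathbb E\phi(Y)^2. \tag{5}$$
These hold first for bounded $\phi$, and then by truncation whenever the right sides are finite. They are standard (Ritov and Wellner, 1988; Efron and Johnstone, 1990).

**Lemma 8 (Nearby hazards).** Consider a sequence of pairs of laws $P,P'$ with hazards $\lambda$ and $\lambda e^{\phi}$, where $1\le\lambda\le e^B$, $0\le\phi\le B$ and $B\to0$. Let $\nu=\mathbb E_P\phi(Y)^2$. If $k\nu\to\mu^2$ with $0\le\mu<\infty$, the smallest sum of error probabilities for testing $P$ against $P'$ from $k$ observations tends to $2\Phi(-\mu/2)$.

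*Proof.* The log-likelihood ratio of one observation is
$$\{\phi(Y)-J\phi\}-J(e^\phi-1-\phi).$$
By (5), under $P$ the term in braces has mean $0$, variance $\nu$ and third absolute moment at most $64B\nu$. The subtracted term has mean $(\tfrac12+O(B))\nu$ and second moment $O(B^2\nu)$.

By Lyapunov's theorem and Chebyshev's inequality, the log-likelihood ratio $\Lambda$ of the sample converges in law to $N(-\mu^2/2,\mu^2)$. If $\mu=0$, Chebyshev's inequality alone suffices. The smallest sum of errors is $\mathbb E_P\min(1,e^\Lambda)$, which tends to $2\Phi(-\mu/2)$. ∎

### A.4 Theorem 2

*Rescaling a flat stretch.* Fix $b>\beta$. By Lemma 7, choose a sequence of pairs $(\delta,T)$ that satisfy its inequality, with $\delta\to0$ and $T\ge\delta^{-2}$. All limits are along this sequence. Put
$$x_0=\tau^{-1}(T),\qquad x_1=\tau^{-1}((1+\delta)T),\qquad h_0=h(x_0),\qquad N=h_0(x_1-x_0),$$
and define
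$$\kappa(y)=\log\frac{h\bigl(x_0+(y\wedge N)/h_0\bigr)}{h_0},\qquad B=b\delta,\qquad M=N-\sqrt N .$$
Then $\kappa$ is nondecreasing with values in $[0,B]$. Since $\delta T=\int_0^Ne^\kappa$, we have $N\sim\delta T$, and $\delta T\ge\sqrt T$. Hence
$$B/M\sim b/T,\qquad e^{-\sqrt N}=o(T^{-c})\ \text{ for every }c. \tag{6}$$

*Two speeds.* If $h$ is unbounded, fix any $\omega>w$. If $h$ is bounded, take $\omega=w+\log\{1/F(H)\}$. Given $y\in[0,M]$, define $A$ and $s$ by
$$-\log A=x_0+(y+\omega)/h_0,\qquad s=e^{\omega/h_0}.$$
The maturity $m=m_A(1)$ has $\ell\sim T$. Since $h\ge h_0$ beyond $x_0$,
$$\log\frac{m_A(s)}{m_A(1)}\ge\omega-\log\frac{F(sH)}{F(H)}\ge w$$
eventually. The last step uses $s\to1$ if $h$ is unbounded, and $F(sH)\le1$ otherwise. So speed $1$ belongs to drift and speed $s$ to speed-up.

*Their distance.* Multiply the gaps by $h_0$. On $[0,N-y-\omega]$, their hazards at speeds $s$ and $1$ are $e^{\kappa(y+v)}$ and $e^{\kappa(y+\omega+v)}$. Extend these formulas to all $v\ge0$. The hazards are at least one, so this changes each law by at most $e^{\omega-\sqrt N}$ in total variation. By (6), the change is negligible for $O(T^2)$ observations.

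Lemma 8 applies to the modified laws with $\phi(v)=\Delta(y+v)$, where $\Delta$ is as in Lemma 3, and with $\nu\le e^BQ_\Delta(y)$. Suppose that $\limsup T^2Q_\Delta(y)\le q$ for some $q>0$, and take $k=\lfloor cT^2\rfloor$ with $0<c<4z^2/q$. Every limit point $\mu^2$ of $k\nu$ is below $4z^2$. The smallest sum of errors therefore eventually exceeds $2\alpha$, and neither $k$ nor fewer events separate (1). We have shown that, for any choice of points $y\in[0,M]$,
$$\limsup T^2Q_\Delta(y)\le q\quad\Longrightarrow\quad\liminf K_F(m,R)/\ell^2\ge4z^2/q. \tag{7}$$

*Part 1.* By Lemma 3 and (6), we can choose $y$ so that (7) applies with $q=b^2\Psi(\omega)$. If $h$ is unbounded, let $b\downarrow\beta$ and $\omega\downarrow w$. If $h$ is bounded, then $\beta=0$, and letting $b\downarrow0$ gives an infinite upper limit.

*Part 2.* The density of minus log event age is $he^{-\tau}$. If it is log-concave, then for large $x$ the function $\log h$ is locally Lipschitz and $h-h'/h$ is nondecreasing, with derivatives taken from the right. Hence $e^\kappa-\kappa'$ is nondecreasing on $[0,N)$. Write
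$$\kappa-(\log2)\kappa'=\{\kappa-(\log2)e^\kappa\}+(\log2)(e^\kappa-\kappa').$$
The first term is nondecreasing once $e^B\log2\le1$. At $N$ the derivative $\kappa'$ drops to zero, and the left side is constant afterwards. So the left side is nondecreasing on $[0,\infty)$. The second part of Lemma 3 now gives $q=b^2\omega^2$, and we conclude as before.

*Part 3.* Splitting the integral that defines $Q_\Delta$ at the integers gives
$$\sqrt{Q_\Delta(y)}\le\sum_{i\ge0}e^{-i/2}\{\kappa(y+i+1+\omega)-\kappa(y+i)\}.$$
Each difference has integral at most $(1+\omega)B$ over $y\ge0$. Hence $\int_0^M\sqrt{Q_\Delta}\le3(1+\omega)B$. By Markov's inequality, $\sqrt{Q_\Delta}\le6(1+\omega)B/(\varepsilon M)$ outside a fraction $\varepsilon/2$ of $[0,M]$.

Since (7) holds for every choice of points, it gives $K_F\ge c\ell^2$ uniformly on the remaining set, for some $c>0$. Finally, the map $y\mapsto\ell$ has slope in $[1,e^B]$, and $M\to\infty$. ∎

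### A.5 Theorem 4

Choose $\rho'>\rho$ and $b>\beta$ with $(\rho')^b<\rho_k$. Then choose $c>0$ with $(\rho'-c)/(1+c)>\rho$. By Lemma 7, there are $T\to\infty$ such that $h$ grows by a factor of at most $(\rho')^b$ while $\tau$ runs through $[T,\rho'T]$.

Cut each of the ranges $[T,(1+c)T]$ and $[(\rho'-c)T,\rho'T]$ into $\lfloor\sqrt T\rfloor$ equal pieces. In each range, $\log h$ varies by $O(T^{-1/2})$ on some piece. Let $x<x'$ be the positions at which these two pieces start. Along a subsequence, $h(x')/h(x)\to\lambda$ with $1\le\lambda<\rho_k$.

The pieces have lengths tending to infinity on the scale of $\tau$. After multiplication by $h(x)$, the gaps at positions $x$ and $x'$ therefore have hazards tending to $1$ and $\lambda$, uniformly on compact sets. By Scheffé's lemma, their laws converge in total variation to exponential laws with these rates. Since $\lambda<\rho_k$, the calculation in A.1 shows that the minimax error for testing the two limits from $k$ observations exceeds $\alpha$. The same then holds for the two positions when $T$ is large.

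Take $A=e^{-x'}$ and $s=e^{x'-x}$, so that speeds $1$ and $s$ have positions $x'$ and $x$. Then $\ell\ge(\rho'-c)T+\log F(H)$, while $\log\{1/m_A(s)\}\le\tau(x)\le(1+c)T$. Hence $m_A(s)\ge m^{1/\rho}$ for large $T$. ∎

### A.6 Theorem 5

Only (3) needs proof. The other statements follow from it with $L=w_*$, together with Proposition 1 and Theorem 2.

Put $q_L=L^2(e^w-1)/(e^L-1)$ and fix $c>4z^2/q_L$. Choose $C$ so that $c(q_L-L^2e^{-C})>4z^2$. Let $t=\tau(-\log A)=\ell+O(1)$ and $k=\lceil ct^2\rceil$. We construct a test whose errors are below $\alpha$ for all large $t$.

*Parametrisation.* Put $r=\tau(-\log(sA))-t$. The elasticity is positive and strictly decreasing, so $m_A(s)$ is strictly increasing in $s$. Drift therefore implies $s\le1$ and $r\ge0$. Speed-up implies $s>1$, hence $F_L(sA)\ge RF_L(A)$, that is, $r\le-w$.

The rescaled gap $X=tY$ has the representation
$$X=\int_0^\xi\frac{t}{S(t+r+v)}\,dv,\qquad\xi\text{ standard exponential}.$$
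So $X$ is stochastically decreasing in $r$. Its hazard $\lambda_r(v)=h(x+v/t)/t$, with $x=\tau^{-1}(t+r)$, is nondecreasing in $r$ and satisfies
$$\lambda_r(v)=S\bigl(t+r+\Lambda_r(v)\bigr)/t,\qquad\Lambda_r(v)=\int_0^v\lambda_r .$$
Since $|S(y)-y|\le L$, we have $\lambda_r(v)\to1$ uniformly for $v\le C$ and $|r|\le2\sqrt t$.

*First stage.* For $|r|\le2\sqrt t$ and large $t$, the integrand in the representation is at most $2$ and equals $1-r/t+O((1+v)/t)$. The sample mean therefore satisfies $\bar X=1-r/t+O_P(1/t)$, uniformly in this range.

Declare drift if $\bar X<1-t^{-1/2}$, and speed-up if $\bar X>1+t^{-1/2}$. Stochastic comparison with $r=0$ shows that a wrong declaration has probability $o(1)$, uniformly over both hypotheses. Comparison with $r=\pm2\sqrt t$ shows that the right declaration has probability $1-o(1)$, uniformly over $|r|\ge2\sqrt t$. It remains to give a second-stage test, used when no declaration has been made, and to bound its unconditional error for $|r|\le2\sqrt t$.

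*Second stage.* Put
$$\chi=t(\lambda_0-\lambda_{-w})\mathbf 1_{[0,C]},\qquad\bar\lambda=\tfrac12(\lambda_0+\lambda_{-w}),\qquad q_t=\int_0^C\chi(v)^2e^{-v}dv .$$
Then $0\le\chi\le w+L+o(1)$. For each observation compute
$$U=\chi(X)-\int_0^X\chi\bar\lambda,$$
and declare drift exactly when the sum of these $k$ values is positive. The mean of $U$ is
$$\mathbb E_rU=\int_0^C\chi\,(\lambda_r-\bar\lambda)\,e^{-\Lambda_r}.$$
By monotonicity of $\lambda_r$, this is at least $(1-o(1))q_t/(2t)$ for $r\ge0$, and at most $-(1-o(1))q_t/(2t)$ for $r\le-w$. The variable $U$ is uniformly bounded, and it differs uniformly by $o(1)$ from $\chi(X)-\int_0^X\chi\lambda_r$. By (5), its variance is $q_t+o(1)$.

*The worst phase.* Take any sequence $t\to\infty$ along which $t\bmod L$ converges, say to $\varphi$. By the definition of $S$,
$$S(jL+y_j)-jL\to L\lfloor y/L\rfloor\qquad\text{whenever } j\to\infty\text{ and }y_j\to y\notin L\mathbb Z .$$
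Since $\Lambda_0(v)$ and $\Lambda_{-w}(v)$ tend to $v$, for almost every $v\le C$,
$$\chi(v)\to L\Bigl\lfloor\frac{\varphi+v}L\Bigr\rfloor-L\Bigl\lfloor\frac{\varphi+v-w}L\Bigr\rfloor=L\,\mathbf 1\{(\varphi+v)\bmod L<w\}.$$
The set in braces has period $L$ and measure $w$ in each period. Its measure under $e^{-v}dv$ on $[0,\infty)$ is therefore at least
$$\frac1{1-e^{-L}}\int_{L-w}^Le^{-v}dv=\frac{e^w-1}{e^L-1}.$$
By bounded convergence, $\liminf q_t\ge q_L-L^2e^{-C}>0$.

The Berry–Esseen theorem now bounds both errors by $\Phi(-\tfrac12\sqrt{cq_t})+o(1)$, uniformly in $r$. By the choice of $C$, this is below $\alpha$ for large $t$. Letting $c\downarrow4z^2/q_L$ proves (3). ∎

### A.7 Theorem 6

At position $x$, put $\phi(v)=(h'/h)(x+v)$. An event with gap $Y$ has
$$\eta=h(x+Y)-\phi(Y)=h(x)-\{\phi(Y)-J\phi\}.$$
By (5), $V=\mathbb E\phi(Y)^2$ whenever the right side is finite. This is an instance of the information identity of Efron and Johnstone (1990).

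*Part 1.* Use the stretches of A.4. The second part of Lemma 3 applies, as verified there. It gives $y\in[0,M]$ with $Q_{\kappa'}(y)\le(1+o(1))b^2/T^2$. Take $x=-\log A=x_0+y/h_0$. Gaps with $x+Y\le x_1$ contribute at most $h_0^2e^BQ_{\kappa'}(y)$ to $V$.

A log-concave density eventually decreases, so $0\le h'/h\le h\le\tau^C$ at large positions. Also $\tau(x_1)-\tau(x)\ge\sqrt N$. The remaining gaps therefore contribute at most
$$e^{\tau(x)}\int_{(1+\delta)T}^\infty t^{2C}e^{-t}dt=O\bigl(T^{2C}e^{-\sqrt N}\bigr)=o(T^{-2}).$$
Since $h_0$ is bounded away from zero, $V\le(1+o(1))h_0^2b^2/T^2$.

If $h$ is unbounded, then $\epsilon(A)-\epsilon(H)\sim h_0$, so $I_F\ge(1-o(1))\ell^2/b^2$. Let $b\downarrow\beta$. If $h$ is bounded, then $\beta=0$. Strict monotonicity gives $\epsilon(A)-\epsilon(H)\ge ch_0$ eventually, with $c>0$ independent of $b$. Let $b\downarrow0$.

*Part 2.* For $F_L$ we have $h'/h=S'(\tau)$. With $t=\tau(-\log A)$,
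$$V=\int_0^\infty S'(t+v)^2e^{-v}dv,$$
which is finite because $S'$ grows polynomially. Over step $j$, the integral of $(S')^2$ is $Ld^2/(2d-1)\ge Ld/2$, where $d=1+j^3$. The first complete step after $t$ has $j\ge t/L$ and ends by $t+2L$. Hence $V\ge e^{-2L}t^3/(2L^2)$.

Finally, $0\le\epsilon(A)-\epsilon(H)\le S(t)\le t$, so $I_{F_L}(m)-1\le2L^2e^{2L}/t=O(1/\ell)$. ∎
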